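# A kernel-based Perceptron with permanent memory: how much can forgetting save?

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel-based Perceptron with dynamic memory controls its support set by deleting instances. In this study we ask how much memory deletion can save, whatever the deletion rule. We assume $k(x,x)\le1$ and a competitor with norm at most $U$, at most $s$ stationary pieces and hinge loss $D$, where $U$ and $s$ are known. We give a randomized learner that never deletes an instance and has a Perceptron-type bound on its expected mistakes. If any learner with budget $B$ can learn the sequences that are separable with norm $U$ on the same domain, then ours stores $O(B\ln U+sB\ln(2+D/(sU^2)))$ instances in expectation. The second term cannot be improved in general.

For learners that guarantee such a bound on their hinge loss, we determine the worst-case memory needed without deletion in two settings. If the hypotheses have bounded norm and the features have measure of non-compactness $\chi\ge2/U$, it is $\Theta(s\chi^2U^2\ln T)$ as the number of rounds $T$ grows. For Matérn kernels of integer order $r>d/2$ on $[0,1]^d$, and for large $U$ and $T/(sU^2)$, it is of order $\min\{(sU^2\ln(T/(sU^2)))^{d/(2r)},\,U^{2d/(2r-d)}\}$. Randomization is essential: a deterministic learner that sees only kernel values against its support set may need linearly many insertions.

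*Keywords:* On-line learning; Kernel methods; Perceptron and projection; Forgetting; Lower bounds

## 1. Introduction

An online kernel classifier has to keep every instance that appears in its hypothesis. It can limit its memory in two ways, by refusing new instances or by deleting old ones. This study compares the power of the two.

Consider the kernel-based Perceptron in a reproducing kernel Hilbert space $\mathcal H$ on a domain $X$. It receives examples $(x_t,y_t)$ with $y_t=\pm1$ and predicts with the sign of

$$f_t=\sum_{x_i\in S_t}\alpha_i\,k(x_i,\cdot),\tag{1}$$

where $S_t$ is the support set. If $k(x,x)\le1$, it makes at most $2D+\|g\|^2$ mistakes, where $D$ is the hinge loss of any $g\in\mathcal H$. Each mistake adds an instance, so on noisy data the memory can grow linearly.

Budget algorithms obtain similar bounds for $\|g\|\le U$ by deleting instances. They include Forgetron (Dekel, Shalev-Shwartz, & Singer, 2008), the randomized budget Perceptron (Cavallanti, Cesa-Bianchi, & Gentile, 2007) and Ahpatron (Liao, Li, Liao, Hu, & Dang, 2024). The last two need a budget of only $O(U^2)$, but all three insert an instance after every mistake.

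Other methods only refuse instances. Projectron (Orabona, Keshet, & Caputo, 2009) refuses those close to the span of the support set, a test whose memory was analyzed by Li and Liao (2023) under eigenvalue decay. Zhang, Yi, Jin, Lin, and He (2013) store a number of instances proportional to the cumulative loss. Calandriello, Lazaric, and Valko (2017) store the effective dimension of the whole sequence times $\ln^2T$. The last three works aim at regret bounds, which is a stronger goal than ours. For a general kernel, all these memory bounds can be linear in $T$.

He and Wu (2012) attributed the large memory of Projectron to its inability to forget. Their algorithm, Projection with Dynamical Memory (PDM), adds a decremental projection and stores fewer instances in their experiments. This compares two particular algorithms, and it leaves open whether deletion itself is what is needed. To our knowledge, the best possible memory without deletion has not been studied.

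We show that against a fixed competitor, deletion saves at most a logarithmic factor on every domain, provided the learner may randomize (Theorem 2). For the classes of learners described in the abstract, we prove matching lower bounds on non-compact feature sets and for Matérn kernels (Theorems 3 and 4). For deterministic learners that see only kernel values, deletion can save a factor linear in $T$ (Theorem 5).

Our learner is assembled from known devices. It is projected gradient descent (Zinkevich, 2003) with the projection step of Projectron. It samples by squared residual, as in adaptive sampling (Deshpande, Rademacher, Vempala, & Wang, 2006) and its online form (Bhaskara, Lattanzi, Vassilvitskii, & Zadimoghaddam, 2019). Its sampling rate decays harmonically, as in reservoir sampling (Vitter, 1985). Our contribution is the resulting memory bound, its comparison with all budget learners, and the lower bounds.

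## 2. The projection technique

Write $\phi(x)=k(x,\cdot)$ and assume $\|\phi(x)\|\le1$. A new instance decomposes as

$$\phi(x_t)=p_t+r_t,\qquad\delta_t=\|r_t\|,\tag{2}$$

where $p_t$ is its projection onto the span of $\phi(S_t)$. After a mistake, Projectron stores $x_t$ if $\delta_t$ exceeds a threshold $\eta$, and otherwise updates with $p_t$ alone. PDM in addition removes an instance when projecting it away changes the hypothesis by at most $\eta'$. Their mistake bounds, at margin one, cover competitors of norm $U$ only when the thresholds are below $1/U$.

Call a sequence of instances *$\eta$-independent* if each feature is at distance more than $\eta$ from the span of the earlier ones. Let $P(\eta)$ be the supremum of the lengths of such sequences in $X$. This is the worst-case memory of Projectron. Our bounds use the function

$$\Psi(\tau)=\inf_{\eta>0}\{P(\eta)+\eta^2\tau\}.\tag{3}$$

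Since $P(1)=0$, we always have $\Psi(\tau)\le\tau$.

We now fix the model. Before round $t$, a *learner* chooses, possibly at random, a set $S_t\subseteq\{x_1,\dots,x_{t-1}\}$ and a hypothesis of the form (1). It predicts $\operatorname{sign}f_t(x_t)$, with $\operatorname{sign}0=1$. Its computation and side information are unrestricted. The sequence of examples is fixed in advance. Let $M_T$ be the number of mistakes, and let

$$W_T=|S_1\cup\dots\cup S_{T+1}|$$

be the number of instances ever stored. For a learner that never deletes, $W_T=|S_{T+1}|$.

Fix $U\ge1$ and an integer $s\ge1$, and put $\ell_t(g)=\max\{0,1-y_tg(x_t)\}$. Let $D_T$ be the infimum of $\sum_{t\le T}\ell_t(g_t)$ over sequences with $\|g_t\|\le U$ that change at most $s-1$ times. Note that $D_T\le T$. We write $L_T=\ln(2+T/(sU^2))$.

For $C\ge1$, a learner is *$C$-reliable* if, for all $T$ and all sequences,

$$\mathbb E M_T\le C(D_T+sU^2).\tag{4}$$

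It is *$C$-reliable in loss* if (4) holds with $\sum_t\ell_t(f_t)$ in place of $M_T$. It has *bounded norm* if $\|f_t\|\le R$ always holds for some finite $R$.

## 3. Projection with permanent memory

### 3.1. Randomized incremental projection

Fix $0<\epsilon\le1/8$ and put $Q=2sU^2/\epsilon^2$. Round $t$ is *active* if $y_tf_t(x_t)\le\epsilon$. In the $m$th active round we set $\theta_t=Q/(Q+m)$. If $\delta_t>\epsilon/U$, we store $x_t$ with probability $\theta_t\delta_t^2$.

A stored instance contributes a multiple of $r_t/\delta_t^2$. This function vanishes on $S_t$ and equals one at $x_t$, and it compensates on average for the residuals of the refused instances.

### 3.2. The algorithms

Table 1 gives the algorithm, called Projection with Permanent Memory (PPM). Its coefficients may change, but no instance is removed. An active round costs $O(|S_t|^2)$ operations, as in Projectron.

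**Table 1.** Projection with Permanent Memory.

> Initialize $S_1=\emptyset$, $f_1=0$, $m=0$. For $t=1,2,\dots$:
>
> 1. Receive $x_t$, predict $\operatorname{sign}f_t(x_t)$, and receive $y_t$.
> 2. If $y_tf_t(x_t)>\epsilon$, keep $f_t$ and $S_t$ and go to the next round.
> 3. Increase $m$ by one, set $\theta_t=Q/(Q+m)$, and compute (2).
> 4. Set $h_t=\theta_tp_t$ and $S_{t+1}=S_t$.
> 5. If $\delta_t>\epsilon/U$, then with probability $\theta_t\delta_t^2$ add $x_t$ to $S_{t+1}$ and add $r_t/\delta_t^2$ to $h_t$.
> 6. Let $f_{t+1}$ be $f_t+\epsilon y_th_t$, scaled down to norm $U$ if its norm is larger.

As a baseline that does forget, we use PPM with erasure (PPME). It takes $\theta_t=1$ throughout, and it resets the support set to $\emptyset$ and the hypothesis to $0$ whenever the support size reaches a budget $B$.

## 4. Theoretical analysis

### 4.1. Mistake bound and support size

**Theorem 1.** *Let $A_T\ge M_T$ be the number of active rounds of PPM. For every sequence,*

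$$(1-4\epsilon)\,\mathbb EA_T+\epsilon\,\mathbb E\sum_{t\le T}\ell_t(f_t/\epsilon)\le D_T+\frac{2sU^2}{\epsilon}.\tag{5}$$

*Moreover, $|S_{T+1}|\le P(\epsilon/U)$ always, and*

$$\mathbb E|S_{T+1}|\le\Psi\left(\frac{2sU^2}{\epsilon^2}\ln\Big(2+\frac{D_T}{sU^2}\Big)\right).\tag{6}$$

Rescaling the hypotheses to $f_t/\epsilon$ does not change the predictions. In that form PPM has bounded norm and is $2\epsilon^{-2}$-reliable in loss.

**Proof.** Fix an admissible competitor $(g_t)$. The past determines whether round $t$ is active, and it determines $\theta_t$. Let $\mathbb E_t$ denote expectation given the past. In an active round,

$$\mathbb E_th_t=\theta_t\tilde\phi_t,\qquad\mathbb E_t\|h_t\|^2\le\theta_t^2+\theta_t\le2\theta_t,$$

where $\tilde\phi_t=\phi(x_t)$ if $\delta_t>\epsilon/U$, and $\tilde\phi_t=p_t$ otherwise. In both cases $\langle f_t,\tilde\phi_t\rangle=f_t(x_t)$ and $y_t\langle g_t,\tilde\phi_t\rangle\ge1-\ell_t(g_t)-\epsilon$.

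Put $\Delta_t=\|f_t-g_t\|^2-\|f_{t+1}-g_t\|^2$. The scaling in step 6 is the projection onto a ball containing $g_t$, so

$$\Delta_t\ge2\epsilon y_t\langle g_t-f_t,h_t\rangle-\epsilon^2\|h_t\|^2.$$

In an active round $\epsilon-y_tf_t(x_t)=\epsilon\,\ell_t(f_t/\epsilon)$. Therefore

$$\mathbb E_t[\Delta_t/\theta_t]\ge2\epsilon\big(1-3\epsilon+\epsilon\,\ell_t(f_t/\epsilon)-\ell_t(g_t)\big).\tag{7}$$

The weights $1/\theta_t$ increase, and all squared distances are at most $4U^2$. On each interval where $g_t$ is constant, summation by parts bounds the sum of $\Delta_t/\theta_t$ over active rounds by $4U^2(1+A_T/Q)$. Hence

$$\sum_{t\text{ active}}\Delta_t/\theta_t\le4sU^2+2\epsilon^2A_T.\tag{8}$$

Taking expectations in (8), using (7) and dividing by $2\epsilon$ gives (5).

For any $\eta>0$, the instances stored with $\delta_t>\eta$ form an $\eta$-independent sequence, so there are at most $P(\eta)$ of them. For $\eta=\epsilon/U$ these are all the stored instances. The expected number stored with $\delta_t\le\eta$ is at most

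$$\eta^2\,\mathbb E\sum_{m=1}^{A_T}\frac Q{Q+m}\le\eta^2Q\ln\Big(1+\frac{\mathbb EA_T}Q\Big),$$

by Jensen's inequality. By (5), $\mathbb EA_T/Q\le\epsilon^2D_T/(sU^2)+2\epsilon$, and (6) follows. □

**Proposition 1.** *If $\eta>0$ and $B\ge P(\eta)+2\eta^2U^2/\epsilon^2$, then PPME satisfies (5) for every $s$.*

**Proof.** Inequality (7) still holds, with $f_{t+1}$ taken before any erasure. If there are $n$ erasures, telescoping gives $\sum_t\Delta_t\le4U^2(s+n)$. Each erasure requires at least $B-P(\eta)$ insertions with $\delta_t\le\eta$ since the previous one. The expected total number of such insertions is at most $\eta^2\mathbb EA_T$. Thus $4U^2\mathbb En\le2\epsilon^2\mathbb EA_T$, and (8) holds in expectation. □

### 4.2. Comparison with an arbitrary deletion rule

We first bound the length of independent sequences near a subspace. The determinant estimate is of the kind used for information gain (Vakili, Khezeli, & Picheny, 2021).

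**Lemma 1.** *Let $n\ge1$ and $\sigma>0$. Suppose the features of a $3\sigma$-independent sequence of length $N$ lie within $\sigma$ of a subspace $V$ of dimension at most $n$. Then $N\le2n\max\{0,\ln\sigma^{-2}\}$.*

**Proof.** Assume $N\ge1$. Let $K$ be the Gram matrix and $\Sigma=\sum_i\phi(x_i)\otimes\phi(x_i)$. Independence gives $\det K>(9\sigma^2)^N$. The diagonal blocks of $\Sigma$ on $V$ and $V^\perp$ have traces at most $N$ and $N\sigma^2$. Fischer's inequality and the arithmetic–geometric mean inequality give

$$9^N\le\det(I+K/\sigma^2)=\det(I+\Sigma/\sigma^2)\le\Big(1+\frac N{n\sigma^2}\Big)^ne^N.$$

Since $9>e^2$, the ratio $a=N/n$ satisfies $e^a\le1+a/\sigma^2$. Hence $e^{a/2}\le(e^a-1)/a\le\sigma^{-2}$. □

Call a sequence *$U$-separable* if one function of norm at most $U$ has zero hinge loss on it.

**Theorem 2.** *Let $B\ge1$ be an integer. Suppose some learner with $|S_t|\le B$ for all $t$ makes $o(T)$ expected mistakes in the worst case over $U$-separable sequences from $X$. Then on every sequence from $X$, PPM satisfies*

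$$\mathbb E|S_{T+1}|\le44B\ln U+\frac{396\,sB}{\epsilon^2}\ln\Big(2+\frac{D_T}{sU^2}\Big).\tag{9}$$

PPM does not need to know $B$ or $X$.

**Proof.** Put $n=11B$ and $\sigma^2=2n/U^2$. We claim that among any $n$ instances, some feature is at distance less than $\sigma$ from the span of the others.

Suppose not. Then their Gram matrix $K$ is invertible and $(K^{-1})_{ii}\le\sigma^{-2}$, so $\operatorname{tr}K^{-1}\le U^2/2$. A labeling $z\in\{\pm1\}^n$ has an interpolant of squared norm $z^\top K^{-1}z$, whose average over $z$ is $\operatorname{tr}K^{-1}$. By Markov's inequality, at least $2^{n-1}$ labelings are $U$-separable.

The signs of a function space of dimension at most $B$ have VC dimension at most $B$. By the lemma of Sauer (1972), they realize at most $(en/B)^B$ labelings. Hypotheses supported on at most $B$ of the $n$ instances therefore realize at most

$$\binom nB(en/B)^B\le(11e)^{2B}<2^{10B}\le2^{n-1}$$

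labelings. So some $U$-separable labeling is realized by none of them. On independent uniform draws from these labeled instances, the budget learner errs with probability at least $1/n$ in every round. This contradiction proves the claim.

Now take any finite set of instances. Its features lie within $\sigma$ of a subspace of dimension at most $n$. This is trivial if they span fewer than $n$ dimensions. Otherwise choose $n$ of them with maximal Gram determinant. By the claim, one is within $\sigma$ of the span of the other $n-1$, and by maximality so is every feature in the set.

Lemma 1 now gives $P(3\sigma)\le44B\ln U$. Taking $\eta=3\sigma$ in (3), so that $\eta^2=198B/U^2$, turns (6) into (9). □

### 4.3. Lower bounds

The following bounds concern $W_T$. They bound the memory of learners that never delete, and also the number of insertions of learners that do. They all use phases of geometrically increasing length, a standard device in online lower bounds.

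**Lemma 2.** *Measure loss either by mistakes or by hinge loss, and suppose a learner satisfies (4) for that loss. Suppose there are $N$ distributions on labeled examples, called cells, with disjoint sets of instances, such that for some integer $b\ge1$ and some $0<\kappa\le1$:*

*(a) for any choice of at most $b$ cells, some $g$ with $\|g\|\le U$ has $yg(x)\ge1$ on these cells and vanishes on the others;*

*(b) for each cell, every hypothesis that the learner can form from instances of the other cells has expected loss at least $\kappa$ on it.*

*Put $\Lambda=\lceil4C/\kappa\rceil$, let $T\ge4\Lambda sU^2$, and put $J=\lfloor\log_\Lambda(T/(4sU^2))\rfloor$. Then $J\ge L_T/(6\ln\Lambda)$, and on some sequence*

$$\mathbb EW_T\ge\tfrac14\min\{N,sbJ\}.$$

**Proof.** For $a=T/(4sU^2)\ge\Lambda\ge4$ we have $J\ge\frac12\log_\Lambda a$ and $L_T=\ln(2+4a)\le3\ln a$. This gives the first assertion.

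Choose positive integers $s'\le s$, $b'\le b$ and $J'\le J$ with

$$\tfrac12\min\{N,sbJ\}\le s'b'J'\le N.$$

This is possible because lowering a factor larger than one by a unit at most halves the product. Put $T_0=s'\lceil sU^2/s'\rceil$, which lies in $[sU^2,2sU^2]$.

For $j=1,\dots,J'$, phase $j$ has length $\Lambda^jT_0$ and consists of $s'$ equal blocks. Each block is assigned $b'$ new cells. Its examples are drawn independently from the uniform mixture of those cells. The total length is at most $2\Lambda^JT_0\le T$, and we extend the sequence arbitrarily to length $T$.

Let $w_j$ be the expected fraction of the cells of phase $j$ from which an instance is ever stored. Each hypothesis is chosen before the next example is drawn. By (b), the expected loss in phase $j$ is therefore at least $\kappa(1-w_j)\Lambda^jT_0$.

Apply (4) at the end of phase $j$. As competitor, use the function from (a) on each block of this phase, and extend the first of these functions backward over the earlier phases. It has loss zero in phase $j$ and loss one in every earlier round. Thus

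$$\kappa(1-w_j)\Lambda^jT_0\le CT_0\sum_{i=0}^{j-1}\Lambda^i\le2C\Lambda^{j-1}T_0.$$

So $w_j\ge1/2$ for every $j$, and $\mathbb EW_T\ge s'b'J'/2$. Some realization of the random sequence attains at least this average. □

The Hausdorff measure of non-compactness of the feature set can be written as

$$\chi=\inf_{\dim V<\infty}\ \sup_{x\in X}\operatorname{dist}(\phi(x),V).$$

It equals one for the Gaussian kernel on $\mathbb R^d$. We call an infinite domain *$\sigma$-equidistant* if $k(x,x)=1$ and $k(x,x')=1-\sigma^2$ for $x\ne x'$. An example is the Gaussian kernel on equally scaled coordinate vectors of $\ell_2$.

**Theorem 3.**

*(i) For every kernel and domain, PPM satisfies $\mathbb E|S_{T+1}|\le(18\epsilon^{-2}s\chi^2U^2+o(1))\ln T$ as $T\to\infty$, uniformly over sequences. Its memory is bounded if $\chi U<\epsilon/3$.*

*(ii) Let $\chi U\ge2$, $\Lambda=\lceil8C\rceil$ and $T\ge4\Lambda sU^2$. Every learner of bounded norm that is $C$-reliable in loss has, on some sequence,*

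$$\mathbb EW_T\ge\frac{s\chi^2U^2L_T}{144\ln\Lambda}.$$

*(iii) On a $\sigma$-equidistant domain, statement (ii) holds with $\sigma$ in place of $\chi$ for every $C$-reliable learner.*

**Proof.** For every $\sigma>\chi$, Lemma 1 gives $P(3\sigma)<\infty$. Part (i) follows from Theorem 1.

For (ii), choose instances successively so that $\operatorname{dist}(\phi(x_n),V_{n-1})\ge\chi-1/n$, where $V_{n-1}$ is the span of the earlier features. Along a subsequence, $\phi(x_n)$ converges weakly to some $u$, and $\|\phi(x_n)-u\|$ converges to some $\sigma$. The vector $u$ lies in the closure of $\bigcup_nV_n$, so $\operatorname{dist}(u,V_{n-1})\to0$. It follows that $\sigma\ge\chi$.

Put $b=\lfloor\chi^2U^2/3\rfloor\ge\chi^2U^2/6$ and $N=sbJ$. By weak convergence, we can select $2N$ instances whose Gram matrix $K$ is arbitrarily close to the positive definite matrix

$$K_0=\|u\|^2\mathbf 1\mathbf 1^\top+\sigma^2I.$$

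Group them into $N$ pairs. Each pair, with opposite labels and equal probabilities, is a cell.

Let $z$ equal the labels on at most $b$ pairs and zero elsewhere. Then $z\perp\mathbf 1$, so $z^\top K_0^{-1}z\le2b/\sigma^2\le2U^2/3$. Hence (a) holds when $K$ is close enough to $K_0$.

Next let $f=\sum_i\alpha_i\phi(x_i)$ have norm at most $R$ and use neither instance of a pair $(x,x')$. Then

$$|f(x)-f(x')|\le\frac R{\sqrt{\lambda_{\min}(K)}}\Big(\sum_{x_i\ne x,x'}\big(k(x_i,x)-k(x_i,x')\big)^2\Big)^{1/2}.$$

The right side is at most one when $K$ is close enough to $K_0$. The mean hinge loss of $f$ on the pair is then at least $1/2$. Lemma 2 with $\kappa=1/2$ proves (ii).

In (iii), the Gram matrix is exactly $(1-\sigma^2)\mathbf 1\mathbf 1^\top+\sigma^2I$. Then $f(x)=f(x')$ whatever the norm of $f$, so one of the two predictions is wrong. Lemma 2 applies to mistakes with the same constants. □

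On a $\sigma$-equidistant domain $P(\sqrt2\sigma)\le1$. For $\sigma U\ge2$ and fixed $\epsilon$, Proposition 1 thus gives a reliable learner with budget $B=O(\sigma^2U^2)$. By (iii), every reliable learner that never deletes needs $\Omega(sBL_T)$ instances. The second term of (9) is therefore optimal up to a factor depending on $\epsilon$ and $C$.

Some restriction on the learner is necessary in (ii). On the real line, a nonzero sum of $n$ Gaussians of equal width has at most $n-1$ zeros, counted with multiplicity. Any $B$ distinct centers can therefore reproduce the zeros and signs of any $B$-term sum. A learner with side information and unbounded coefficients could simulate PPME and display its predictions on the first $B$ distinct instances.

On compact feature sets the memory eventually stops growing. The next theorem determines its growth until then for the Matérn kernel of integer order $r>d/2$. This kernel is $k(x,x')=G(x-x')$, where $G(0)=1$ and $\widehat G(\omega)$ is proportional to $(1+|\omega|^2)^{-r}$. Its space on $\mathbb R^d$ is the Sobolev space $H^r$. For $r=d=1$ it is the Laplace kernel.

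**Theorem 4.** *Consider this kernel on $X=[0,1]^d$, and put*

$$F=\min\big\{(sU^2L_T)^{d/(2r)},\ U^{2d/(2r-d)}\big\}.$$

*PPM satisfies $\mathbb E|S_{T+1}|\le c_1F$, where $c_1$ depends only on $r,d,\epsilon$. Conversely, there are $c_2,c_3>0$, depending only on $r,d,C$, with the following property. If $U\ge c_3$ and $T\ge c_3sU^2$, every learner that is $C$-reliable in loss has $\mathbb EW_T\ge c_2F$ on some sequence. For $d=1$ this holds for every $C$-reliable learner.*

**Proof.** Put $\beta=2r/d>1$. The letter $c$ denotes constants depending only on $r$ and $d$.

*Upper bound.* Divide $X$ into subcubes of side $h$. Let $V$ be spanned by the representers of integration, over each subcube, against the polynomials of degree less than $r$. If $g\perp V$, the Bramble–Hilbert lemma and the Sobolev embedding give $|g(x)|\le ch^{r-d/2}\|g\|$. So for each $n\ge1$ there is a subspace of dimension at most $n$ within squared distance $cn^{1-\beta}$ of all features.

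Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix $K$ of any $N$ instances. Then $\lambda_1\le N$ and $\sum_{i>n}\lambda_i\le cNn^{1-\beta}$. Taking $n=\lfloor i/2\rfloor$ for $i\ge2$ gives $\lambda_i\le cNi^{-\beta}$. For an $\eta$-independent sequence it follows that

$$\eta^{2N}<\det K\le(cN)^N(N!)^{-\beta}\le(ce^\beta N^{1-\beta})^N.$$

Hence $P(\eta)\le c\eta^{-2/(\beta-1)}$. Choosing $\eta^2=\tau^{1/\beta-1}$ in (3) gives $\Psi(\tau)\le c\tau^{1/\beta}$. Theorem 1 now gives the upper bound.

*Lower bound.* Divide $X$ into $N=h^{-d}$ subcubes and consider the open ball inscribed in each. If the centers of a hypothesis $f$ lie outside a ball, then $f$ is smooth and $(1-\Delta)^rf=0$ in that ball, where $\Delta$ is the Laplacian. The spherical average $\bar f$ about the center of the ball solves the same equation.

The smooth radial solutions form a space of dimension at most $r$. Indeed, a smooth radial solution of $\Delta v=v$ that vanishes at the center is zero. By induction, $\bar f$ is determined by the central values of $(1-\Delta)^j\bar f$ for $0\le j<r$.

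Fix $0<a_0<\dots<a_r<1/2$. By this dimension bound, there are numbers $\gamma_i$ with $\sum_i|\gamma_i|=1$ such that every such $f$ satisfies

$$\sum_{i=0}^r\gamma_i\bar f(ha_i)=0.\tag{10}$$

We may assume that some $\gamma_i$ is negative. Define one cell in each ball: choose $i$ with probability $|\gamma_i|$, choose $x$ uniformly on the sphere of radius $ha_i$, and set $y=\operatorname{sign}\gamma_i$.

Equation (10) says that $\mathbb E[yf(x)]=0$, so the expected hinge loss on the cell is at least one. This is (b) with $\kappa=1$. If $d=1$, the cell has at most $2r+2$ points, and (10) forces a mistake on one of them. Making the cell uniform on those points gives (b) for mistakes, with $\kappa=1/(2r+2)$.

The labels of a cell are interpolated by a smooth radial function supported in its ball. It can be obtained by rescaling one of finitely many fixed functions, so its squared norm is at most $c_0h^{d-2r}=c_0N^{\beta-1}$, with $c_0=c_0(r,d)$. Since $r$ is an integer, functions with disjoint supports are orthogonal in $H^r$. Restriction to $X$ does not increase norms. Hence (a) holds with $b=\lfloor U^2/(c_0N^{\beta-1})\rfloor$.

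Assume $U^2\ge c_0$ and $T\ge4\Lambda sU^2$. Let $N$ be the largest $d$th power of an integer not exceeding

$$N_*=\min\big\{(sU^2J/c_0)^{1/\beta},\ (U^2/c_0)^{1/(\beta-1)}\big\}.$$

Then $N\ge2^{-d}N_*$, $b\ge1$ and $sbJ\ge N/2$. Lemma 2 gives $\mathbb EW_T\ge N/8\ge c_2F$. □

### 4.4. Deterministic learners

A learner has *kernel access* if all it observes about $x_t$ is $k(x_t,x_t)$ and the values $k(x_t,x_i)$ for $x_i\in S_t$, and if an instance can be stored only when it arrives. Perceptron, Projectron, PDM and PPM all have kernel access.

**Theorem 5.** *On a $\sigma$-equidistant domain with $\sigma U\ge\sqrt2$, every deterministic $C$-reliable learner with kernel access has $W_T\ge T/C-sU^2$ on some sequence.*

**Proof.** Simulate the learner for $T$ rounds. Always report the diagonal value $1$, the value $1-\sigma^2$ against each stored instance, and the label opposite to its prediction. Let $I$ be the set of rounds in which it stores the instance.

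Reserve two instances $x^+$ and $x^-$. In each round of $I$, present a new unreserved instance. In every other round, present $x^+$ or $x^-$ according to the label. By induction, the reserved instances are never stored and the learner sees exactly the simulated values. So $M_T=T$ and $W_T=|I|$.

The function $g=(\phi(x^+)-\phi(x^-))/\sigma^2$ has squared norm $2/\sigma^2\le U^2$. It equals $\pm1$ at $x^\pm$ and zero elsewhere. Thus $D_T\le W_T$, and (4) gives the result. □

With deletion, a deterministic budget of $B=\lceil4U^2\rceil$ is enough. Restart Perceptron after every $B$ mistakes. The hypothesis at a restart has norm at most $\sqrt B$, so a fixed competitor loses at least $B-U\sqrt B\ge B/2$ in that epoch. Hence $M_T\le2D_T+sB$.

## 5. Comparison with Projectron and PDM

We compare the methods analytically on two domains, with $s=1$, fixed $\epsilon$ and large $U$. The thresholds of Projectron and PDM are below $1/U$, as their mistake bounds require.

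Suppose each instance of a set is at distance at least $1/U$ from the span of the others. Present each once, with the label opposite to the prediction. Both algorithms store every instance with coefficient $\pm1$. Removing any of them would change the hypothesis by at least $1/U$, so PDM removes none.

This applies to a $\sigma$-equidistant domain with $\sigma U\ge2$. It also applies to the Laplace kernel on a grid of spacing $h$ in $[0,1]$, where the squared distances are at least $\tanh h$. Taking $\tanh h=U^{-2}$ gives about $U^2$ points. Table 2 collects the results.

**Table 2.** Orders of the worst-case support size. The PPM row is in expectation, and the PPME row gives a sufficient budget.

| Algorithm | Deletes | $\sigma$-equidistant, $\sigma U\ge2$ | Laplace kernel on $[0,1]$ |
|---|---|---|---|
| Projectron | no | $T$ | $\min\{T,U^2\}$ |
| PDM | yes | $T$ | $\min\{T,U^2\}$ |
| PPM | no | $O(\sigma^2U^2L_T)$ | $O(\min\{U\sqrt{L_T},U^2\})$ |
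| PPME | yes | $O(\sigma^2U^2)$ | $O(U)$ |

Once $T/U^2$ exceeds a constant, Theorems 3 and 4 show that the PPM row is optimal among all reliable learners that never delete. For the Laplace kernel, PDM can reach memory of order $U^2$ within $O(U^2)$ rounds. The expected memory of PPM cannot reach that order before $\exp(\Omega(U^2))$ rounds.

## 6. Conclusions

We have measured the value of forgetting in a kernel-based Perceptron. For deterministic learners with kernel access, deletion can reduce the memory from linear to constant. Once the learner may randomize, the saving is at most a factor $O(\ln U+sL_T)$ on every domain, and the factor $sL_T$ is attained. The dependence on $s$ supports the view of He and Wu that forgetting matters most when the target changes often.

We do not know whether the term $B\ln U$ in (9) is necessary. We have not determined the best dependence on $\epsilon$, nor whether the lower bound of Theorem 4 holds for mistakes alone when $d\ge2$.
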